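# On the complexity of strong correlated equilibrium: Optimal approximation, hard instances and smoothed complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A *strong correlated equilibrium* (SCE) is a distribution over action profiles from which no coalition, planning before it sees its recommendations, can deviate to the benefit of all its members. Gatti, Rocco and Sandholm suggested that it might be easier to compute, and less fragile, than strong Nash equilibrium. We determine its complexity for games given by a full payoff table with $M$ action profiles.

Our main result holds for payoffs in $[0,1]$ and any number of agents. Against coalitions of size at most $k$, a distribution within an additive $\epsilon$ of the most stable one can be found in time $M^{O(\log k/\epsilon^2)}$, times a polynomial in the input length. This is a polynomial-time approximation scheme for fixed $k$, and the exponent is $O(\log\log M/\epsilon^2)$ when all coalitions may form. Under the Exponential Time Hypothesis, both exponents are optimal up to an absolute constant factor, for every fixed $k\ge2$ and every sufficiently small fixed $\epsilon$.

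Deciding whether an exact SCE exists is in $\mathcal P$ for two agents, $\mathcal{NP}$-complete for each fixed number of agents from three on, and $\exists\mathbb R$-complete when the number of agents is part of the input. For a fixed number of agents it takes smoothed polynomial time. Finally, an open set of 3-agent games has an SCE but no pure Nash equilibrium.

## 1 Introduction

A solution concept is useful to artificial agents only if they can compute it. Finding a *Nash equilibrium* (NE) is $\mathcal{PPAD}$-complete already with two agents [Daskalakis et al., 2009; Chen et al., 2009]. Correlation removes this obstacle, because the *correlated equilibria* of a strategic-form game [Aumann, 1974] are the solutions of a linear program. Both concepts, however, guard only against agents who deviate alone.

A *strong Nash equilibrium* (SNE) also withstands coalitions [Aumann, 1959]. It need not exist. Deciding whether it does is $\mathcal{NP}$-complete with two agents [Conitzer and Sandholm, 2008] and $\exists\mathbb R$-complete with three [Berthelsen and Hansen, 2020]. Gatti, Rocco and Sandholm [2013] showed that the problem becomes easy when payoffs are slightly perturbed, because generic games have only pure SNEs (see also [Dubey, 1986; Braggion et al., 2015]). They proposed two further topics: approximation, and *strong correlated equilibrium* (SCE). For the latter they suggested that convexity might simplify the computation and make equilibria resistant to perturbations.

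We study SCE as defined by Moreno and Wooders [1996]. Its existence has been examined in congestion games [Rozenfeld and Tennenholtz, 2006], and its welfare in broader classes [Bachrach et al., 2013]. The closest work on its complexity is by Liu, Farina and Ozdaglar [2026]. They minimize the *average* gain of a coalition in succinct games. For the *minimum* gain, which is the criterion behind strong equilibria, their Theorem 6.4 shows that approximation within $1/n^2$ is $\mathcal{NP}$-hard, where $n$ is the number of agents. That theorem concerns a prescribed family of coalitions, deviations that ignore the recommendations, and games whose number of profiles is polynomial in $n$. It leaves open both constant error and a fixed number of agents.

Our contributions are as follows. Throughout, a game is given by its full table of $M$ action profiles.

- For payoffs in $[0,1]$ and any number of agents, we approximate within $\epsilon$ the best attainable stability against coalitions of size at most $k$. The time is $M^{O(\log k/\epsilon^2)}$, and hence $M^{O(\log\log M/\epsilon^2)}$ for all coalitions, up to a polynomial in the input length (Theorem 4.1). For a fixed number of agents we give a fully polynomial scheme (Theorem 4.2).
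- Assuming the Exponential Time Hypothesis, we show that both exponents are optimal up to an absolute constant factor, for every fixed $k\geq 2$ and every sufficiently small fixed $\epsilon$ (Theorem 5.6).
- We show that exact existence is in $\mathcal P$ for two agents, $\mathcal{NP}$-complete for each fixed $n\ge3$, and $\exists\mathbb R$-complete for unrestricted $n$ (Theorems 3.3 and 5.4).
- For fixed $n$, we find an exact SCE, or report that none exists, in smoothed polynomial time (Theorem 6.1). With three agents, SCEs can survive perturbation in games that have no pure NE (Theorem 6.2).

## 2 Preliminaries

A game has agents $N=[n]=\{1,\dots,n\}$ with $n\ge2$, finite action sets $A_i$, and utilities $U_i:A\to\mathbb R$, where $A=\prod_iA_i$. We use the following notation:

- $M=|A|$, and $L$ is the bit length of the payoff table, which is rational except in Section 6;
- $\Delta(X)$ is the set of distributions on $X$, and a *correlated strategy* is some $\mu\in\Delta(A)$;
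- for a nonempty coalition $C\subseteq N$, a profile is written $a=(a_C,a_{-C})$;
- $\log$ is the logarithm in base 2.

A mediator draws $a\sim\mu$ and recommends $a_i$ to agent $i$. A *deviation* $\phi$ of $C$ assigns to each joint recommendation $a_C$ a distribution $\phi(\cdot\mid a_C)\in\Delta(A_C)$. It is *coarse* if this distribution does not depend on $a_C$. The gain of agent $i$ is $\langle\mu,d_i^\phi\rangle=\sum_a\mu(a)d_i^\phi(a)$, where

$$d_i^\phi(a)=\sum_{b_C}\phi(b_C\mid a_C)\,U_i(b_C,a_{-C})-U_i(a).$$

The *instability* of $\mu$ against coalitions of size at most $k$, and its best possible value, are

$$I_k(\mu)=\max_{1\le|C|\le k}\ \max_\phi\ \min_{i\in C}\ \langle\mu,d_i^\phi\rangle,\qquad I_k^*=\min_\mu I_k(\mu).$$

Obeying is one possible deviation, so $I_k(\mu)\ge0$. We call $\mu$ a *$k$-SCE* if $I_k(\mu)=0$, and an *SCE* if $I_n(\mu)=0$.

An agent with a single action adds a requirement to a coalition without adding any deviation, so deleting that agent does not change $I_k$. We therefore assume that every agent has at least two actions. In particular $n\le\log M$, and there are fewer than $M$ coalitions.

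The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. We use two known results.

- **(F1)** With a fixed number of variables, such a system can be decided, and an algebraic solution described, in time polynomial in the number of polynomials, their degree, and the length of their rational coefficients. For real coefficients, the number of arithmetic operations and comparisons is polynomial in the first two quantities [Renegar, 1992; Basu et al., 2006].
- **(F2)** It is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a solution with all variables in $[1/2,2]$ [Abrahamsen et al., 2018].

The *Exponential Time Hypothesis* (ETH) states that, for some $\gamma>0$, no deterministic algorithm decides 3SAT with $\nu$ variables in time $O(2^{\gamma\nu})$ [Impagliazzo and Paturi, 2001].

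## 3 Characterization of SCEs

We start with a standard use of the minimax theorem: a coalition has no profitable deviation exactly when some weighted sum of its members' utilities cannot be increased. For $\lambda\in\Delta(C)$, let $U_\lambda=\sum_{i\in C}\lambda_iU_i$ and

$$r(\mu,\lambda;a_C,b_C)=\sum_{a_{-C}}\mu(a_C,a_{-C})\big[U_\lambda(b_C,a_{-C})-U_\lambda(a_C,a_{-C})\big],$$

$$H_C(\mu,\lambda)=\max_\phi\sum_{i\in C}\lambda_i\langle\mu,d_i^\phi\rangle=\sum_{a_C}\max_{b_C}\,r(\mu,\lambda;a_C,b_C).$$

**Lemma 3.1** *We have $I_k(\mu)=\max_{|C|\le k}\min_{\lambda\in\Delta(C)}H_C(\mu,\lambda)$. Hence $\mu$ is a $k$-SCE if and only if there are weights $\lambda^C\in\Delta(C)$ such that*

$$r(\mu,\lambda^C;a_C,b_C)\le0\qquad\text{for all }|C|\le k\text{ and all }a_C,b_C.\tag{1}$$

*Proof.* Replace the minimum over $i\in C$ by a minimum over $\lambda\in\Delta(C)$. The resulting function is affine in each of $\phi$ and $\lambda$, and both range over polytopes, so the maximum and the minimum can be exchanged. Each term $\max_{b_C}r$ is nonnegative, as $b_C=a_C$ shows. Thus $H_C$ vanishes exactly when (1) holds for $C$. □

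**Corollary 3.2** *For every SCE there is $\lambda\in\Delta(N)$ such that all profiles in its support maximize $U_\lambda$. Their payoff vectors therefore lie on one hyperplane.*

*Proof.* For $C=N$, condition (1) reads $\mu(a)[U_\lambda(b)-U_\lambda(a)]\le0$. □

This is the correlated counterpart of the alignment condition of Gatti et al. [2013]. For SNEs with three agents the first assertion fails, since the support may contain a strictly Pareto dominated outcome [Braggion et al., 2015].

For fixed weights, (1) is linear in $\mu$. All the difficulty lies in choosing the weights.

**Theorem 3.3** *Deciding whether an SCE exists is (a) in $\mathcal P$ for $n=2$, (b) in $\mathcal{NP}$ for every fixed $n$, and (c) in $\exists\mathbb R$ for unrestricted $n$. For fixed $n$, an SCE can be found, if one exists, in time $2^{O(M\log M)}\mathrm{poly}(L)$.*

*Proof.* (a) The only free weight is $\lambda^N=(s,1-s)$, and it affects (1) only through the set of maximizers of $U_{\lambda^N}$. Two distinct payoff vectors tie for at most one $s$. It thus suffices to try $0$, $1$, the at most $M^2$ tie values in $[0,1]$, and one value between each two consecutive ones. Each trial is a linear program.

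(b) If some weights admit a solution $\mu\in\Delta(A)$, the polytope of solutions has a vertex. This vertex is determined by $\sum_a\mu(a)=1$ together with $M-1$ tight inequalities, taken from (1) and $\mu\ge0$. Guess these inequalities.

Cramer's rule gives $\mu(a)=P_a(\lambda)/P(\lambda)$, where $\lambda$ lists all the weights. These polynomials have degree at most $M$ in at most $n2^n$ variables, so interpolation computes them in polynomial time. Substitute into all the constraints, multiply by $P(\lambda)^2$, require $P(\lambda)\ne0$, and apply (F1). There are at most $(2^nM^2+M)^M$ possible guesses, which also gives the time bound.

(c) System (1) has polynomially many variables and quadratic inequalities. □

## 4 Approximation schemes for SCE finding

When the number of agents grows, there are too many weights to enumerate, even for coalitions of size two. Our algorithm avoids them.

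Suppose a coalition has a profitable deviation from the current strategy. At an optimal strategy, *some member* of that coalition gains at most $I_k^*$ from the same deviation. We branch on who that member is, and shift probability away from the profiles where that member gains. On the correct branch, $O(\log M/\epsilon^2)$ shifts suffice, however many coalitions there are.

The update and its analysis are those of multiplicative weights [Arora et al., 2012]. The branching resembles the bounded search tree for hitting set [Cygan et al., 2015].

**Algorithm 1** ApproximateSCE

Let $Q=\lceil3/\epsilon\rceil$, $\eta=1/Q$ and $T=Q^2\lceil\log M\rceil$. Call Explore$(\mathbf 1,1)$, where $\mathbf 1\in\mathbb R^A$ is the all-ones vector, and return the recorded strategy of least instability.

Explore$(w,t)$:

1. Set $\mu\leftarrow w/\|w\|_1$.
2. Compute $I_k(\mu)$ and a pair $(C,\phi)$ attaining it. Record $\mu$.
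3. If $t<T$, then for each $i\in C$:
   - let $\tilde d(a)$ be $d_i^\phi(a)$ rounded down to a multiple of $\eta$;
   - call Explore$(w',t+1)$, where $w'(a)=w(a)(1-\eta\tilde d(a))$.

**Theorem 4.1** *Let payoffs lie in $[0,1]$, $k\ge2$ and $0<\epsilon\le1$. For any number of agents, Algorithm 1 returns $\mu$ with $I_k(\mu)\le I_k^*+\epsilon$ in time $M^{O(\log k/\epsilon^2)}\mathrm{poly}(L)$. For $k=n$, the time is $M^{O(\log\log M/\epsilon^2)}\mathrm{poly}(L)$.*

*Proof.* Let $\mu^*$ attain $I_k^*$. For every pair $(C,\phi)$ found in Step 2, some $i\in C$ satisfies $\langle\mu^*,d_i^\phi\rangle\le I_k^*$. Follow the path that always chooses such an $i$. Denote its weights, strategies and rounded vectors by $w_t,\mu_t,\tilde d_t$. At $t=T$, define $\tilde d_T$ and $w_{T+1}$ by the same rule.

Every entry of $\tilde d_t$ lies in $[-1,1]$. Since every member of $C$ gains at least $I_k(\mu_t)$ at $\mu_t$,

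$$\langle\mu_t,\tilde d_t\rangle\ge I_k(\mu_t)-\eta,\qquad\langle\mu^*,\tilde d_t\rangle\le I_k^*.$$

From $\|w_{t+1}\|_1=\|w_t\|_1(1-\eta\langle\mu_t,\tilde d_t\rangle)$ we obtain

$$\ln\|w_{T+1}\|_1\le\ln M-\eta\sum_{t=1}^T\big(I_k(\mu_t)-\eta\big).$$

Since $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$, we also have

$$\ln\|w_{T+1}\|_1\ge\sum_a\mu^*(a)\ln w_{T+1}(a)\ge-\eta TI_k^*-\eta^2T.$$

Together these give

$$\frac1T\sum_{t=1}^TI_k(\mu_t)\le I_k^*+2\eta+\frac{\ln M}{\eta T}\le I_k^*+3\eta\le I_k^*+\epsilon.$$

So one of the recorded strategies is good enough.

The tree has at most $k^T=M^{O(\log k/\epsilon^2)}$ nodes. Step 2 solves fewer than $M$ linear programs, one per coalition, each with at most $M^2+1$ variables. Because of the rounding, each weight has $O(T\log Q)$ bits. Each node therefore takes time polynomial in $L$ and $1/\epsilon$. The last assertion follows from $n\le\log M$. □

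In particular, the algorithm either finds a strategy with instability at most $\epsilon$ or establishes that no $k$-SCE exists. The same proof applies to coarse deviations and to any explicitly listed family of coalitions of size at most $k$.

With few agents, enumerating the weights gives a better dependence on $\epsilon$.

**Theorem 4.2** *For fixed $n$, any $k$, and payoffs in $[0,1]$, a strategy with $I_k(\mu)\le I_k^*+\epsilon$ can be found in time polynomial in $L$ and $1/\epsilon$.*

*Proof.* Let $Q=\lceil n/\epsilon\rceil$. Enumerate the at most $(Q+1)^{n2^n}$ families of weights whose entries are multiples of $1/Q$. For each, minimize $\max_{|C|\le k}H_C(\mu,\lambda^C)$ over $\mu$ by linear programming. By Lemma 3.1, this objective is an upper bound on $I_k(\mu)$.

Each optimal weight vector is within $\ell_1$ distance $n/Q\le\epsilon$ of a grid point. Gains lie in $[-1,1]$, so moving to that grid point changes $H_C$ by at most $\epsilon$. The best value found is therefore at most $I_k^*+\epsilon$. □

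## 5 Worst-case instances

All our lower bounds use one family of games. One agent chooses a distribution, and coalitions of other agents bet that it fails certain tests. Related uses of testing actions and of an outside option appear in [Conitzer and Sandholm, 2008; Berthelsen and Hansen, 2020]. Here we must also keep the mediator from informing the bettors, and keep unintended coalitions from profiting.

**Definition 5.1 (Test system)** *A test system has integers $k\ge2$ and $q,R\ge1$, a finite set $\Omega$, and one test for each $t\in[q]^k$. Test $t$ consists of matrices $B_1^t,\dots,B_k^t\in[-1,1]^{R\times\Omega}$. The violation of $p\in\Delta(\Omega)$ is*

$$V(p)=\max_t\ \max_{y\in\Delta([R])}\ \min_{j\in[k]}\ y^{\top}B_j^tp.$$

By the minimax theorem, $V(p)\le0$ exactly when each test has some $\lambda\in\Delta([k])$ with $\sum_j\lambda_jB_j^tp\le0$ in every row. Tests and rows that we leave unspecified are zero.

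**Definition 5.2 (Hard instances)** *The game of a test system has a host, with actions $\Omega\cup\{\bot\}$, and $kq$ bettors $(j,\ell)\in[k]\times[q]$. Bettor $(j,\ell)$ belongs to group $j$. Every bettor can stay idle, defect, or bet. Bettors in group 1 have $R$ betting actions, and the others have one. Bettors $(1,1)$ and $(2,1)$ are called the prisoners.*

*Let $C_t=\{(j,t_j):j\in[k]\}$. A profile places bet $(t,\rho)$ if the set of agents who bet is exactly $C_t$ and $(1,t_1)$ uses betting action $\rho$. The raw payoffs are as follows.*

- *Suppose the host plays $\omega\in\Omega$. The host receives $0$ if all bettors are idle, and $-1$ otherwise. If bet $(t,\rho)$ is placed, each $(j,t_j)$ receives $B_j^t(\rho,\omega)$ and every other bettor receives $-1$. If no bet is placed, all bettors receive $0$.*
- *Suppose the host plays $\bot$. Each prisoner receives $\frac12\mathbf 1[\text{it defects}]-\mathbf 1[\text{the other prisoner defects}]$. All other agents receive $0$.*

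*The payoffs are obtained from the raw payoffs by $u\mapsto(u+1)/2$, and lie in $[0,1]$.*

The number of profiles is

$$M=(|\Omega|+1)(R+2)^q\,3^{q(k-1)}.\tag{2}$$

**Lemma 5.3** *(a) If $V(p)\le0$, then the strategy in which the host plays $p$ and all bettors are idle is an SCE.*

*(b) For every $\mu$ there is $p$ with $V(p)\le188\,I_k(\mu)$. If $I_k(\mu)=0$, then $\mu$ has the form in (a).*

*Proof.* We work with raw payoffs, which doubles all gains.

(a) Every agent receives $0$. The host never receives more, so consider a coalition $C$ of bettors. Its recommendations are deterministic, so its deviation is independent of $\omega$.

If $C$ contains two bettors of one group, their payoffs sum to at most $0$ whenever the host plays in $\Omega$, so they cannot both gain. If $C$ misses a group, it cannot place a bet and gains nothing. Otherwise $C=C_t$ for some $t$, and it can place only bets $(t,\rho)$. Its gains are then $\pi\,y^\top B_j^tp$ for some $\pi\in[0,1]$ and $y\in\Delta([R])$. One of them is nonpositive because $V(p)\le0$.

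(b) Let $\delta=2I_k(\mu)$. We may assume $\delta<1/31$, since $V\le1$. Partition the profiles into three events:

- $E$: the host plays in $\Omega$ and some bettor is not idle;
- $F$: the host plays $\bot$;
- $G$: the host plays in $\Omega$ and all bettors are idle.

By always playing $\bot$, the host gains $\mu(E)$. Hence $\mu(E)\le\delta$.

Next let one prisoner always defect. It gains $0$ on $G$ and at least $-2$ on $E$. On $F$ it gains $1/2$ where it was not told to defect, and $0$ elsewhere. The former part of $F$ therefore has probability at most $6\delta$. So the part $F'\subseteq F$ on which the prisoners do not both defect has probability at most $12\delta$.

Now let both prisoners always stay idle. Each gains $1/2$ on $F\setminus F'$, at least $-1/2$ on $F'$, at least $-2$ on $E$, and $0$ on $G$. Thus

$$\delta\ge\tfrac12\mu(F)-\mu(F')-2\mu(E)\ge\tfrac12\mu(F)-14\delta.$$

It follows that $\mu(F)\le30\delta$ and $\mu(G)\ge1-31\delta>0$.

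Let $p$ be the distribution of the host's action conditional on $G$. For any $t$ and $y$, let $C_t$ always bet, with $\rho\sim y$. Member $(j,t_j)$ gains at least

$$\mu(G)\,y^\top B_j^tp-2(1-\mu(G))\ge y^\top B_j^tp-93\delta.$$

Some member gains at most $\delta$, so $V(p)\le94\delta$. If $\delta=0$, then also $\mu(G)=1$. □

Part (b) uses only coarse deviations. All the lower bounds below therefore also hold for the strong coarse correlated equilibria of [Bachrach et al., 2013].

**Theorem 5.4** *Deciding whether an SCE exists is $\mathcal{NP}$-complete for each fixed $n\ge3$, and $\exists\mathbb R$-complete when $n$ is part of the input.*

*Proof.* Membership is Theorem 3.3.

*Encoding constraints.* Consider variables $x\in[0,1]^D$ and multipliers $s_1,\dots,s_K\in[0,1]$, subject to constraints $f(x)+s_\tau g(x)\le0$ with $f,g$ rational and affine. Equations are pairs of such constraints, and linear constraints have $g=0$.

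Take $\Omega=\{0,\dots,D\}$, substitute $x_v=Dp(v)$, and add the constraints $x_v\le1$. Since $p$ sums to one, affine functions of $x$ become linear functions of $p$. Use one test per multiplier, placing the linear constraints in the first test. A constraint contributes the row $f+g$ to $B_1$ and the row $f$ to $B_2,\dots,B_k$, scaled by a common positive factor into $[-1,1]$. The weight $\lambda_1$ then plays the role of $s_\tau$. By Lemma 5.3, the game has an SCE exactly when the constraints are solvable.

*Three agents.* With $q=1$ and $k=2$ there are three agents and one multiplier $s$. We force variables to be Boolean by a variant of Matsui's [1996] argument for multiplicative programming.

Given a 3SAT formula with $\nu$ variables, use $x_i,y_{ij}\in[0,1]$ for $i,j\in[\nu]$. Require that the literals of each clause, written as $x_i$ or $1-x_i$, sum to at least $1$. Require also

$$y_{ii}=x_i,\qquad x_i+x_j-1\le y_{ij}\le\min(x_i,x_j),$$

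$$s=\sum_j4^{-j}x_j,\qquad s\,x_i=\sum_j4^{-j}y_{ij}\quad\text{for all }i.$$

A satisfying assignment gives a solution with $y_{ij}=x_ix_j$. Conversely, every solution satisfies

$$4^{-i}x_i(1-x_i)=\sum_{j\ne i}4^{-j}(x_ix_j-y_{ij}).\tag{3}$$

Put $e_i=\min(x_i,1-x_i)$. Both $x_ix_j$ and $y_{ij}$ lie in the interval $[\max(0,x_i+x_j-1),\min(x_i,x_j)]$, whose length is $\min(e_i,e_j)$. Suppose $i$ is the smallest index with $e_i>0$. The left side of (3) is at least $4^{-i}e_i/2$, while the right side is at most $e_i\sum_{j>i}4^{-j}<4^{-i}e_i/3$. This is a contradiction, so $x$ is Boolean and satisfies the formula.

For $n>3$, add agents with constant payoffs and two actions that affect nobody.

*Many agents.* Start from (F2) and halve all variables. They now lie in $[1/4,1]$, and each nonlinear equation becomes $xy=1/4$. Give that equation its own multiplier $s_\tau$, and write it as $s_\tau=x$ and $s_\tau y=1/4$. For $K$ such equations, take $q=2$ and $k=\max\{2,\lceil\log(K+1)\rceil\}$. By (2), the payoff table has polynomial size. □

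The constraints $s=x$ and $sx=1/2$ give a rational 3-agent game whose only SCE uses the probability $1/\sqrt2$. This is why the certificate in Theorem 3.3(b) lists tight inequalities instead of probabilities.

We now show that Algorithm 1 is optimal. Its search makes about $\log M/\epsilon^2$ choices, each among $k$ options. The next lemma shows that a distribution on $M$ points can store that many choices, each readable with a margin of order $\epsilon$. It is a small sample space construction in the spirit of [Naor and Naor, 1993].

**Lemma 5.5** *There is an absolute constant $\kappa\ge1$ with the following property. Let $k\ge2$ and $K,Q\ge1$ be integers, and let $\eta=1/Q$. There are a set $\Omega$ with*

$$\log|\Omega|\le\kappa K/Q^2+\kappa\log(kQ)$$

*and functions $h_{v,j}:\Omega\to\{-1,1\}$, for $v\in[K]$ and $j\in[k]$, such that every $\alpha\in[k]^K$ has some $p\in\Delta(\Omega)$ with*

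$$\big|\langle p,h_{v,j}\rangle-\eta\,\mathbf 1[j=\alpha_v]\big|\le\eta/10\qquad\text{for all }v,j.\tag{4}$$

*They can be constructed deterministically in time $2^{(kQ)^\kappa}+\mathrm{poly}(K,k,|\Omega|)$.*

*Proof.* First take $K=K_0:=Q^2\lceil\log(kQ)\rceil$. The points will be arrays $\omega\in\{-1,1\}^{[K_0]\times[k]}$, with $h_{v,j}(\omega)=\omega_{v,j}$. Fix $\alpha$ and let

$$W(\omega)=\prod_v(1+\eta\,\omega_{v,\alpha_v})\ge0.$$

For uniformly random $\omega$,

$$\mathbb E[W]=1,\qquad\mathbb E[W\omega_{v,j}]=\eta\,\mathbf 1[j=\alpha_v],\qquad\mathbb E[W^2]=(1+\eta^2)^{K_0}\le e^{\eta^2K_0}.$$

Draw a batch of $m=\lceil3200\,Q^2(K_0k+1)e^{\eta^2K_0}\rceil=(kQ)^{O(1)}$ independent points. Call it *good for $\alpha$* if the averages of $W$ and of all the $W\omega_{v,j}$ are within $\eta/40$ of their expectations. By Chebyshev's inequality and a union bound, this has probability at least $1/2$. On a good batch, take $p$ proportional to $W$. The error in (4) is then at most

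$$\frac{\eta/40+\eta^2/40}{1-\eta/40}\le\frac\eta{10}.$$

Now draw $\lceil K_0\log k\rceil+1$ independent batches. With probability at least $1/2$, each of the $k^{K_0}$ choices of $\alpha$ has a good batch. Hence a suitable list $\Omega_0$ of $(kQ)^{O(1)}$ points exists. It has $(kQ)^{O(1)}$ bits, so exhaustive search finds and verifies one in time $2^{(kQ)^{O(1)}}$.

For general $K$, take $\Omega=\Omega_0^{\lceil K/K_0\rceil}$. Let each factor serve at most $K_0$ of the indices $v$, and use product distributions. Since $\log(kQ)/K_0\le1/Q^2$, the size bound follows. □

**Theorem 5.6** *Assume ETH. There are absolute constants $c,\epsilon_0>0$ such that the following hold for every fixed $\epsilon\in(0,\epsilon_0]$, for games with payoffs in $[0,1]$ and an unrestricted number of agents.*

*(a) For every fixed $k\ge2$, no deterministic algorithm distinguishes games with an SCE from games with $I_k^*>\epsilon$ in time $O(L^{c\log k/\epsilon^2})$.*

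*(b) No deterministic algorithm distinguishes games with an SCE from games with $I_n^*>\epsilon$ in time $O(L^{c\log\log L/\epsilon^2})$.*

*Proof.* Take $\epsilon_0\le1/12000$, and set $Q=\lfloor1/(12000\epsilon)\rfloor$ and $\eta=1/Q$. Then $12000\epsilon\le\eta\le24000\epsilon$. Consider a 3SAT formula with $\nu$ variables and at most $8\nu^3$ clauses, each with three literals.

For (a), round $k$ down to a power of two. This cannot increase $I_k^*$ and at most halves $\log k$. For (b), let $k$ be the largest power of two not exceeding $\nu^{1/(2\kappa)}$.

*Construction.* As in [Lokshtanov et al., 2011], we pack several variables into one choice. Split the variables into $K=\lceil\nu/\log k\rceil$ blocks of $\log k$ variables, padding the last block. Identify the assignments of a block with $[k]$, and take $\Omega$ and $h$ from Lemma 5.5.

A *conflict* of a clause is a triple $(v_1,j_1),(v_2,j_2),(v_3,j_3)$ such that, for each $i$, block $v_i$ contains the variable of the $i$-th literal and assignment $j_i$ makes that literal false. We use $K+1$ tests.

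- The test of block $v$ has one row, which in $B_j$ equals $(0.9\eta-h_{v,j})/6$.
- In the last test, all $k$ matrices are equal. For each conflict they have the row $(h_{v_1,j_1}+h_{v_2,j_2}+h_{v_3,j_3}-2.3\eta)/6$.

All entries lie in $[-1,1]$, and $R\le8\nu^3k^3$. Build the game of Definition 5.2 with $q=\lceil(K+1)^{1/k}\rceil$.

*Satisfiable formulas.* Let $\alpha$ be a satisfying assignment, and take $p$ from (4). In the test of block $v$, we have $B_{\alpha_v}p\le0$. In every conflict some $j_i$ differs from $\alpha_{v_i}$, so the three expectations sum to at most $1.1\eta+1.1\eta+0.1\eta=2.3\eta$. Thus $V(p)\le0$, and the game has an SCE.

*Unsatisfiable formulas.* Suppose $V(p)<\eta/60$. Then every block $v$ has some $\alpha_v$ with $\langle p,h_{v,\alpha_v}\rangle>0.8\eta$. The assignment $\alpha$ falsifies a clause. The row of the corresponding conflict has value greater than $(2.4\eta-2.3\eta)/6=\eta/60$, a contradiction. Hence $V\ge\eta/60$ everywhere, and Lemma 5.3 gives

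$$I_n^*\ge I_k^*\ge\eta/11280>\epsilon.$$

*Size and time.* In (a), $k$ is constant and $q=O(\sqrt\nu)$. In (b), $k\le\sqrt\nu$, and $q=2$ for large $\nu$. In both cases, (2) and Lemma 5.5 give

$$\log M\le\kappa K/Q^2+O(\sqrt\nu\log\nu).$$

The payoffs come from a finite set that depends only on $\epsilon$, so $L\le M^2$ for large $\nu$. There is therefore an absolute constant $\kappa'$ such that, for all sufficiently large $\nu$,

$$\log L\le\kappa'\epsilon^2\nu/\log k.\tag{5}$$

The game is built in time $2^{O(\sqrt\nu)}+L^{O(1)}$. For small enough $\epsilon_0$ this is $O(2^{\gamma\nu})$, where $\gamma$ is the constant of ETH.

By (5), an algorithm as in (a) would then decide the formula in further time $O(2^{2c\kappa'\nu})$. In (b), we have $\log\log L\le\log\nu\le4\kappa\log k$ for large $\nu$, so the further time would be $O(2^{4c\kappa\kappa'\nu})$. With $c=\gamma/(4\kappa\kappa')$, both contradict ETH. □

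## 6 Smoothed complexity of SCE finding

In smoothed analysis an adversary chooses the game, each payoff is perturbed independently, and the running time is averaged over the perturbations. Gatti et al. [2013] consider uniform and Gaussian noise of magnitude $\sigma>0$. We need only that the perturbed payoffs are independent and that none takes any single value with probability above $2^{-M^2}$. This covers two models:

- uniform or Gaussian noise of any magnitude $\sigma>0$, where time counts arithmetic operations and comparisons on real numbers;
- noise on a sufficiently fine grid with polynomially many bits, where time counts bit operations.

Call a game *generic* if no $n+1$ distinct profiles have payoff vectors on a common hyperplane of $\mathbb R^n$.

**Theorem 6.1** *Fix $n$. Every SCE of a generic game has at most $n$ profiles in its support. There is an algorithm that always finds an SCE or correctly reports that none exists, runs in polynomial time on generic games, and has polynomial expected time under the perturbations above.*

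*Proof.* The support bound follows from Corollary 3.2.

The algorithm first tests genericity by computing at most $M^{n+1}$ determinants, whose rows are $(1,U_1(a),\dots,U_n(a))$. If the game is generic, it enumerates all sets of $n$ profiles. With $\mu$ restricted to such a set, system (1) has at most $n+n2^n$ variables and is solved by (F1). If the game is not generic, the algorithm applies Theorem 3.3.

Each determinant is a nonzero polynomial of degree $n$ in the payoffs. By the Schwartz–Zippel argument, it vanishes with probability at most $n2^{-M^2}$. The nongeneric case therefore has probability at most $nM^{n+1}2^{-M^2}$, which absorbs the factor $2^{O(M\log M)}$ in its running time. □

For SNE, smoothed tractability comes from the disappearance of mixed equilibria. For SCE, pure equilibria generically decide existence with two agents, but not with three.

**Theorem 6.2** *(a) Outside a set of measure zero, every 2-agent game that has an SCE has a pure SCE.*

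*(b) There is a nonempty open set of 3-agent games, with two actions per agent, that have an SCE and no pure NE. Almost all of these games have no SNE.*

*Proof.* (a) Almost every game is generic and gives no agent the same payoff at two profiles. In such a game a non-pure SCE has support $\{a,b\}$. If $a$ and $b$ shared one agent's action, the other agent would have to be indifferent between them. So they differ in both coordinates, and each recommendation reveals the whole profile. Then (1) also holds, with the same weights, for the point mass on $a$.

(b) Consider the following game. It is invariant under cyclic permutations of the agents.

| Profile | Payoffs | Profile | Payoffs |
|---|---|---|---|
| 000 | $0,0,0$ | 111 | $-1,-1,-1$ |
| 100 | $1,2,2$ | 110 | $3,-1,0$ |
| 010 | $2,1,2$ | 011 | $0,3,-1$ |
| 001 | $2,2,1$ | 101 | $-1,0,3$ |

Agent 1 strictly gains by switching at 000, 010 and 111, and agent 2 does so at 110. By symmetry there is no pure NE, and the same holds in all nearby games.

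Let $\mu$ be uniform on $\{100,010,001\}$, and give equal weights to the members of each coalition. By symmetry, it suffices to check (1) for three coalitions.

- For $\{1\}$, obeying recommendation 1 yields $1>0$, and obeying recommendation 0 yields $(2+2)/2>(3-1)/2$.
- For $\{1,2\}$, the recommendations reveal $a_3$. If $a_3=0$, then $U_1+U_2$ equals $3$ at 100 and 010, and is at most $2$ elsewhere. If $a_3=1$, it equals $4$ at 001, and is at most $3$ elsewhere.
- For $N$, the total payoff is $5$ on the support and at most $2$ elsewhere.

All nontrivial inequalities are strict, except for the ties between profiles of the support. After a small perturbation, these ties can be restored by slightly changing the weights. For $\{1,2\}$ with weights $(s,1-s)$, the tie is the equation $1-2s=0$, whose root varies continuously with the payoffs. For $N$, the matrix $X$ with rows $(1,2,2)$, $(2,1,2)$, $(2,2,1)$ is invertible, and we take weights proportional to $X^{-1}\mathbf 1$, which also vary continuously.

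Hence $\mu$ is an SCE of every sufficiently close game. Games with a non-pure SNE have measure zero [Braggion et al., 2015, Theorem 4.1], which gives the last assertion. □

## 7 Conclusions and future research

Gatti, Rocco and Sandholm suggested that correlation might make strong equilibria easier to compute and less sensitive to perturbations. For games given by their payoff tables, the answer depends on the number of agents and on the accuracy. Exact existence is polynomial with two agents, $\mathcal{NP}$-complete with any larger fixed number, and $\exists\mathbb R$-complete in general. With a fixed number of agents it takes smoothed polynomial time, and with three agents correlation provides robust equilibria in games that have no SNE.

Additive approximation is polynomial for fixed error and bounded coalitions, however many agents there are. Under ETH, and for small fixed $\epsilon$, the optimal exponent is $\Theta(\log k/\epsilon^2)$ for coalitions of size at most $k$ and $\Theta(\log\log M/\epsilon^2)$ for all coalitions.

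Two questions remain open. Theorem 6.1 relies on the coalition of all agents, so it does not determine the smoothed complexity of exact $k$-SCEs for $2\le k<n$. It would also be useful to know whether branching on coalition members extends to notions in which coalitions form after the recommendations have been received [Bloch and Dutta, 2009].

## References

[Abrahamsen et al., 2018] M. Abrahamsen, A. Adamaszek, and T. Miltzow. The art gallery problem is ∃ℝ-complete. In *STOC*, 2018.

[Arora et al., 2012] S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8, 2012.

[Aumann, 1959] R. Aumann. Acceptable points in general cooperative n-person games. In *Contributions to the Theory of Games IV*, 1959.

[Aumann, 1974] R. Aumann. Subjectivity and correlation in randomized strategies. *Journal of Mathematical Economics*, 1, 1974.

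[Bachrach et al., 2013] Y. Bachrach, V. Syrgkanis, É. Tardos, and M. Vojnović. Strong price of anarchy and coalitional dynamics. arXiv:1307.2537, 2013.

[Basu et al., 2006] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.

[Berthelsen and Hansen, 2020] M. L. T. Berthelsen and K. A. Hansen. On the computational complexity of decision problems about multi-player Nash equilibria. arXiv:2001.05196, 2020.

[Bloch and Dutta, 2009] F. Bloch and B. Dutta. Correlated equilibria, incomplete information and coalitional deviations. *Games and Economic Behavior*, 66, 2009.

[Braggion et al., 2015] E. Braggion, N. Gatti, R. Lucchetti, and T. Sandholm. Strong Nash equilibria and mixed strategies. arXiv:1502.05629, 2015.

[Chen et al., 2009] X. Chen, X. Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 56, 2009.

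[Conitzer and Sandholm, 2008] V. Conitzer and T. Sandholm. New complexity results about Nash equilibria. *Games and Economic Behavior*, 63, 2008.

[Cygan et al., 2015] M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.

[Daskalakis et al., 2009] C. Daskalakis, P. Goldberg, and C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, 39, 2009.

[Dubey, 1986] P. Dubey. Inefficiency of Nash equilibria. *Mathematics of Operations Research*, 11, 1986.

[Gatti et al., 2013] N. Gatti, M. Rocco, and T. Sandholm. On the complexity of strong Nash equilibrium: Hard-to-solve instances and smoothed complexity. arXiv:1304.1351, 2013.

[Impagliazzo and Paturi, 2001] R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62, 2001.

[Liu et al., 2026] M. Liu, G. Farina, and A. Ozdaglar. Computing equilibrium beyond unilateral deviation. arXiv:2604.28186, 2026.

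[Lokshtanov et al., 2011] D. Lokshtanov, D. Marx, and S. Saurabh. Slightly superexponential parameterized problems. In *SODA*, 2011.

[Matsui, 1996] T. Matsui. NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization*, 9, 1996.

[Moreno and Wooders, 1996] D. Moreno and J. Wooders. Coalition-proof equilibrium. *Games and Economic Behavior*, 17, 1996.

[Naor and Naor, 1993] J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM Journal on Computing*, 22, 1993.

[Renegar, 1992] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals. *Journal of Symbolic Computation*, 13, 1992.

[Rozenfeld and Tennenholtz, 2006] O. Rozenfeld and M. Tennenholtz. Strong and correlated strong equilibria in monotone congestion games. In *WINE*, 2006.
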